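\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Si}{\mathbf{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lay}[1]{\langle #1\rangle}

\title{\bf Consistent Bayesian graphical modeling on large sparse graphs under cellwise outliers of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust posterior distributions for Gaussian graphical models are known to ignore extremely large outliers. For moderate outliers, existing error bounds contain a bias proportional to the contamination rate. This paper shows that on large sparse graphs the bias can be removed. Each cell of the data matrix is independently replaced, with a fixed probability, by an arbitrary number that does not depend on the clean data or on the replaced positions. We assume zero mean, bounded degrees, a spectrum bounded above and below, edge strengths bounded below, and contamination rates smaller than a constant determined by these bounds. If every connected component has radius at least $\log n$ and $\log p=n^{o(1)}$, a suitable posterior contracts to the true precision matrix entrywise at a polynomial rate, uniformly over the outlying values. This holds even when every row is contaminated. When the contamination rate $\eps$ is known and the class admits sufficiently weak edges, the minimax risk is $n^{-1/2+\Theta(1/\log(1/\eps))}$. If instead $\eps$ exceeds a constant multiple of the square root of the edge strength, the precision matrix is not identifiable even on arbitrarily long paths.
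\end{abstract}

\section{Introduction}\label{sec:1}

Conditional independence among many variables is commonly studied through the model
\begin{equation}\label{clean}
\bm{x}_i\sim\mathcal{N}_p(\bm{0},\Om^{-1}),\quad i=1,\dots,n,
\end{equation}
with independent rows. The graph of the precision matrix $\Om=(\omega_{ij})$ joins $i\ne j$ when $\omega_{ij}\neq0$. The graphical lasso \citep{friedman} and its Bayesian version \citep{wang} are sensitive to outliers, and robust versions have been built from the $t$-distribution \citep{finegold} and the $\gamma$-divergence \citep{hirose}. \citet{onizuka} proved that a posterior based on the $\gamma$-divergence has posterior robustness: as outlying coordinates diverge, it converges to the posterior computed without the affected rows. \citet{hamura} obtained a model whose limit discards only the affected cells. Both results concern extreme values, and \citet{onizuka} point out that moderate outliers may still affect their method. This raises the question whether outliers that are not extreme can also be ignored.

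If a fraction $\eps$ of whole rows is arbitrary, a bias of order $\eps$ is unavoidable \citep{chen}. For large $p$, however, the standard model is the fully independent contamination model of \citet{alqallaf}, in which each cell is replaced with probability $\eps$; see \citet{hubert} for a review. In this model \citet{loh} obtained entrywise errors of order $\sqrt{(\log p)/n}+\eps$. \citet{katayama} apply the $\gamma$-divergence to pairs of variables, which reduces the bias when outliers lie in the tails. \citet{pacreau} proved a minimax lower bound of the order of the contamination rate for covariance matrices with no connectivity requirement. There are also results on learning graphs from corrupted data when the noise is independent across coordinates \citep{goel,katiyar}. In the model of \citet{alqallaf} the outlying values may be arbitrarily dependent, so they can imitate edges.

In this paper, we show that the term $\eps$ disappears on large sparse graphs. Consider precision matrices with bounded degrees, spectrum bounded above and below, and edge strengths bounded below, whose connected components have radius at least $m$. For unknown contamination rates below a constant depending on these bounds, we construct a posterior whose entrywise error is at most of order
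\[
\{\log(np)/\sqrt n\}^{\alpha}+e^{-cm},\qquad \alpha,c>0,
\]
whatever the outlying values are. For a known rate $\eps$, the exponent improves to $\alpha=1-O(1/\log(1/\eps))$. A lower bound on weakly dependent paths shows that the loss $1/\log(1/\eps)$ in the exponent has the correct order. In these models a variable is substantially correlated with only a bounded number of others. The information that removes the bias comes from distant vertices and is carried along a path.

Section \ref{sec:2} introduces the model and the posterior and gives the upper bounds. Section \ref{sec:3} compares them with the limits that apply to every method, and Section \ref{sec:4} lists the restrictions that remain. The propositions are proved in Appendix \ref{sec:A}.

\section{Robust Bayesian graphical models under cellwise contamination}\label{sec:2}

\subsection{Contamination model}

We observe
\begin{equation}\label{model}
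y_{ij}=(1-B_{ij})x_{ij}+B_{ij}z_{ij},\quad i=1,\dots,n,\quad j=1,\dots,p,
\end{equation}
where the $B_{ij}\sim\mathrm{Bernoulli}(\eps_j)$ are unobserved and are independent of each other and of \eqref{clean}. The matrix $(z_{ij})$ is arbitrary and fixed. By conditioning, it may also be random and independent of $(x_{ij},B_{ij})$. We write $P(\Om,\bm{\eps},Q)$ for the law of a row $Y$ when the vector $Z$ of outlying values has law $Q$, and $X$ for the clean row. We put $\Si=\Om^{-1}$ and $\|\Om\|_{\max}=\max_{i,j}|\omega_{ij}|$.

\begin{definition}
Fix $d\ge2$, $K\geq1$ and $\kappa>0$. The class $\mathcal{G}_m$ consists of the symmetric matrices $\Om$ with eigenvalues in $[1/K,K]$ whose graph has degrees at most $d$, has $|\omega_{ij}|\ge\kappa$ on every edge, and has for every vertex another vertex at distance exactly $m$.
\end{definition}

The last condition says that every component has radius at least $m$. A connected graph has radius at least $\log_dp-1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(d,K,\kappa)$ and may change from line to line.

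\subsection{Posterior distribution}

Let $D_s(P,P')=\sup_I|P(I)-P'(I)|$, where $I$ runs over products of $p$ intervals of which at most $s$ differ from $\mathbb{R}$. Let $P_n$ be the empirical law of the rows, with $n\ge3$, and put $s_n=\lceil\log n\rceil$ and $\xi_n=9\log(np)/\sqrt n$. Given a set $\mathcal{E}$ of possible rate vectors and a prior $\pi$ on $\mathcal{G}_m$, we define
\begin{equation}\label{post}
\pi(d\Om\mid\mathbf{Y})\propto 1\{d_n(\Om)\le2\xi_n\}\,\pi(d\Om),\qquad
d_n(\Om)=\inf_{\bm{\eps}\in\mathcal{E},\,Q}D_{s_n}\{P_n,P(\Om,\bm{\eps},Q)\}.
\end{equation}
Conditioning on closeness of the data to the model follows the coarsened posterior of \citet{miller}. Here the contamination is profiled out and the radius shrinks with $n$.

\subsection{Theoretical properties}

The main result is that the contaminated law determines $\Om$ in a stable way. Let $\Om,\Om'\in\mathcal{G}_m$, let $Q$ and $Q'$ be arbitrary, let $s\geq2$, and let all entries of $\bm{\eps}$ and $\bm{\eps}'$ be at most $\eps>0$. Put
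\[
\delta=\|\Om-\Om'\|_{\max},\qquad \xi=D_s\{P(\Om,\bm{\eps},Q),P(\Om',\bm{\eps}',Q')\}.
\]

\begin{proposition}\label{key}
We always have $\delta\le C(\eps+\xi)$. There are positive constants $\eps_0,\xi_0,c_1,C_1,k_0$ and $M>1$, depending only on $(d,K,\kappa)$, such that if $\eps\le\eps_0$ and $\xi\le\xi_0$, then for every integer $k$ with $k_0\le k\le c_1(s\wedge m)$,
\begin{equation}\label{key1}
\delta\le M^k\xi+3e^{-k}.
\end{equation}
If moreover $\bm{\eps}=\bm{\eps}'$, then, with $\theta=C_1/\log(1/\eps)\le1/2$,
\begin{equation}\label{key2}
\delta\le M^k\xi+3e^{-k}(\delta+\xi)^{1-\theta}.
\end{equation}
\end{proposition}

\begin{theorem}\label{stable}
There are $\eps_0,\alpha,c,C>0$, depending only on $(d,K,\kappa)$, such that for $\eps\le\eps_0$,
\[
\delta\le C\{\xi^{\alpha}+e^{-c(s\wedge m)}\}.
\]
If moreover $\bm{\eps}=\bm{\eps}'$, then $\delta\le C\{\xi^{1-C/\log(1/\eps)}+\eps^{c(s\wedge m)}\}$.
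\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
Since $\delta\le2K$, we may assume $\xi\le\xi_0$. We may also take $k_0\ge4$. Put $k_1=\lfloor c_1(s\wedge m)\rfloor$. If $k_1<k_0$, then $s\wedge m$ is bounded, and both claims follow from $\delta\le C(\eps+\xi)$ for small $c$. Suppose that $k_1\ge k_0$.

For the first claim, let $\alpha=1/(1+\log M)$. Use \eqref{key1} with the smallest $k\in[k_0,k_1]$ such that $e^{-k}\le\xi^\alpha$, or with $k=k_1$ if there is none.

For the second claim, \eqref{key2} shows that $u=\delta+\xi$ satisfies $u\le2M^k\xi+3e^{-k}u^{1-\theta}$. Hence either $u\le4M^k\xi$ or $u^\theta\le6e^{-k}\le e^{-k/2}$, and so
\[
\delta\le4M^k\xi+\eps^{k/(2C_1)}.
\]
Take the smallest $k\in[k_0,k_1]$ such that $\eps^{k/(2C_1)}\le\xi$, or $k=k_1$ if there is none. Then $M^k\le M^{k_0+1}\xi^{-2C_1\log M/\log(1/\eps)}$. The claim follows after decreasing $\eps_0$ so that the resulting exponent of $\xi$ is positive.
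\end{proof}

Next, we transfer this result to the posterior distribution.

\begin{theorem}\label{contract}
Assume \eqref{clean} and \eqref{model}, where $\Om\in\mathcal{G}_m$ lies in the support of $\pi$ and $\max_j\eps_j\le\eps\le\eps_0$. Define
\[
r_n=\begin{cases}
C(\xi_n^{\alpha}+e^{-cm}) & \text{if }\mathcal{E}=[0,\eps_0]^p\ \text{(unknown rates)},\\
C(\xi_n^{1-C/\log(1/\eps)}+\eps^{cm}) & \text{if }\mathcal{E}=\{\bm{\eps}\}\ \text{(known rates)},
\end{cases}
\]
with suitable positive constants $\eps_0,\alpha,c,C$ depending only on $(d,K,\kappa)$. For every matrix $(z_{ij})$, with probability at least $1-1/n$, the posterior \eqref{post} is well defined, its support contains $\Om$, and every $\Om'$ in its support satisfies $\|\Om'-\Om\|_{\max}\le r_n$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
The rows are independent, and their average law is $\bar P=P(\Om,\bm{\eps},Q_n)$, where $Q_n$ is the empirical law of the rows of $(z_{ij})$. The sets defining $D_{s_n}$ cut out at most $J=\{p(n+1)^2\}^{s_n}$ subsets of $n$ points. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give $\E D_{s_n}(P_n,\bar P)\le2\sqrt{2\log(2J)/n}$. By the bounded differences inequality, $D_{s_n}(P_n,\bar P)\le\xi_n$ with probability at least $1-1/n$.

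On this event $d_n(\Om)\le\xi_n$. The function $d_n$ is continuous, because Gaussian laws are continuous in total variation. Hence the indicator in \eqref{post} equals one near $\Om$, which proves the first two assertions. If $d_n(\Om')\le2\xi_n$, then $D_{s_n}\{\bar P,P(\Om',\bm{\eps}',Q')\}\le4\xi_n$ for some $\bm{\eps}'\in\mathcal{E}$ and $Q'$, and Theorem \ref{stable} applies. The terms $e^{-cs_n}$ and $\eps^{cs_n}$ are absorbed by decreasing $\alpha$ and $\eps_0$.
\end{proof}

If $\log p=n^{o(1)}$ and $m\ge\log n$, then $r_n$ decreases as a power of $n$. The same is true for connected graphs with $p\ge n$ and $\log p=n^{o(1)}$. The ranges of the entries over the posterior support form intervals of length at most $2r_n$ with simultaneous coverage at least $1-1/n$.

\subsection{The path statistic}\label{subsec:path}

We describe the statistic behind Proposition \ref{key}. Fix a vertex $r$ and a shortest path $r=v_0,v_1,\dots,v_L$ of length $L=k\ell+1$, where $\ell\ge4$. The \emph{layer} $\lay{j}$ of a vertex is its distance from $r$. Let $T$ be the set of vertices in layers $1,\dots,L$ that are on or adjacent to the path. It has at most $3d$ vertices in each layer. We divide it into blocks. The block $T_0$ is layer $1$, the set of all neighbors of $r$. For $q=1,\dots,k$, the block $T_q$ consists of layers $(q-1)\ell+2,\dots,q\ell+1$.

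After changing signs of coordinates, we may assume $\omega_{v_{a-1}v_a}<0$ for all $a$. For $R\geq1$ put $J_a=-\omega_{v_{a-1}v_a}R^2\ge\kappa R^2$. The vertex $v_a$ with $a=(q-1)\ell+3$ is called the \emph{switch} of block $q$, and for this $a$ we set
\[
c_q=\exp(-\omega_{v_av_a}R^2/2)\cosh J_a\cosh J_{a+1}.
\]
Let $\phi_h$ be the $\mathcal{N}(0,h^2)$ density and $\psi_{h,x}(y)=\{\phi_h(y-x)+\phi_h(y+x)\}/2$. We may mark one neighbor $l\ne v_1$ of $r$, or none. For $0<h_1\le h\leq1$, define
\[
f_j(y)=\begin{cases}
e^{\ii ty}1\{|y|\le k\} & j=r,\\
\psi_{h_1,R}(y) & j=v_1,\\
\psi_{h_1,h}(y) & j=l,\\
\phi_{h_1}(y) & \text{other }j\in T_0,\\
\psi_{h,R}(y)-c_q\phi_h(y) & j\text{ the switch of block }q,\\
\{\phi_h(y-R)-\phi_h(y+R)\}/2 & j=v_L,\\
\psi_{h,R}(y) & \text{other path vertices},\\
\phi_h(y) & \text{other }j\in T.
\end{cases}
\]
The statistic is $\Phi(t)=\E\prod_{j\in T\cup\{r\}}f_j(Y_j)$.

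The windows at zero isolate the path. The windows at $\pm R$ make the signs along it a strongly aligned Ising chain, so the sign at $v_L$ is informative about $X_r$. Outliers cannot pass a sign along the path, because the intermediate $f_j$ are even. The switches make all terms that pass no sign nearly cancel. Thus the product over $T$ acts as an instrumental variable for the clean value at $r$. Contamination of a neighbor of $r$ increases the conditional variance of $X_r$, and a high frequency $t$ suppresses it. A similar use of high frequencies to isolate the narrowest Gaussian component appears in \citet{jin}. What remains of $\Phi$ determines the $r$th row of $\Om$.

\section{Comparison with the limits of all methods}\label{sec:3}

Let all rates equal a known $\eps\in(0,1)$. The expected number of clean rows is $n(1-\eps)^p$, which tends to zero when $\eps$ is fixed and $p/\log n\to\infty$. Deleting the affected rows, as in the limit of \citet{onizuka}, then leaves no data. To compare Theorem \ref{contract} with arbitrary methods, define
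\[
\mathcal{R}_n=\inf_{\hat{\Om}}\ \sup_{\Om\in\mathcal{G}_m,\ (z_{ij})}\E\|\hat{\Om}-\Om\|_{\max}.
\]

\begin{proposition}\label{lower}
There are absolute constants $\kappa_0,c_0,c>0$ such that the following holds for $K\ge2$, $\kappa\le\kappa_0$, $m\geq1$ and $p\ge2m+1$. Put $A=c_0/\sqrt\kappa$.
\begin{itemize}
\item[(i)] If $A\eps\ge1$, there are $\Om,\Om'\in\mathcal{G}_m$ whose graph is the path on $p$ vertices, and laws $Q,Q'$, such that $\|\Om-\Om'\|_{\max}\ge\kappa$ and $P(\Om,\bm{\eps},Q)=P(\Om',\bm{\eps},Q')$.
\item[(ii)] If $A\eps<1$, then $\mathcal{R}_n\ge c\kappa\max\{A\eps\,n^{-1/2+1/\log(1/\eps)},\ (A\eps)^p\}$.
\end{itemize}
\end{proposition}

Part (i) shows that the threshold $\eps_0$ must depend on the edge strength. The term $(A\eps)^p$ shows that, for $p=2m+1$, the term $\eps^{cm}$ in Theorem \ref{contract} has the correct form. The other term gives the following result.

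\begin{theorem}\label{rate}
Fix $d\ge2$, $K\ge2$, $\kappa\le\kappa_0$ and a known rate $0<\eps\le\eps_0$. If $m\ge\log n$, $p\ge2m+1$ and $\log p=n^{o(1)}$, then, as $n\to\infty$,
\[
n^{-1/2+1/\log(1/\eps)-o(1)}\le\mathcal{R}_n\le n^{-1/2+C/\log(1/\eps)+o(1)}.
\]
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
Decrease $\eps_0$ so that $A\eps_0<1$ and $\eps_0^{c}\le e^{-1}$, with $c$ as in Theorem \ref{contract}. The lower bound is Proposition \ref{lower}(ii). For the upper bound, take a prior with support $\mathcal{G}_m$ and use the mean of \eqref{post}, or the identity matrix if \eqref{post} is undefined. Its risk is at most $r_n+2K/n$, and $\eps^{cm}\le1/n$.
\end{proof}

\section{Concluding remarks}\label{sec:4}

For the class $\mathcal{G}_m$ with large $m$, cellwise outliers at a small fixed rate need not be extreme to be ignored asymptotically. Their cost is a smaller exponent of $n$.

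Several restrictions remain. First, the constant $\eps_0$ given by the proof is very small, and the true threshold is unknown. Second, the near-parametric exponent is proved only for known rates. Third, the proof uses a known mean and a lower bound on all edge strengths. In this regime pairwise methods already recover the graph, so the gain is in the values of the entries. Allowing arbitrarily weak edges is an open problem. Finally, we have not given an efficient algorithm for \eqref{post}.

\appendix
\section{Proofs of propositions}\label{sec:A}

\subsection{Preliminary bounds}

Bivariate marginals of $Y$ and $X$ differ by at most $2\eps$ in total variation. Variances and correlations are Lipschitz functions of $\mathrm{P}(X_j\le1)$ and $\mathrm{P}(X_i\le0,X_j\le0)$, respectively. Hence $\|\Si-\Si'\|_{\max}\le C(\eps+\xi)$. Since $\Om-\Om'=\Om(\Si'-\Si)\Om'$ and the degrees are bounded, $\delta\le C(\eps+\xi)$. This is the first assertion of Proposition \ref{key}.

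By choosing $\eps_0$ and $\xi_0$ last, we may therefore assume $\delta\le\delta_0$ for any small constant $\delta_0<\kappa$. The two matrices then have the same graph. Let $\mathcal{V}$ be the set of symmetric $\tilde{\Om}$ with this graph and $\|\tilde{\Om}-\Om\|_{\max}\le2\delta_0$. We replace $(K,\kappa)$ by $(2K,\kappa/2)$, so that $\mathcal{V}\subset\mathcal{G}_m$ for small $\delta_0$. Choose a row $r$ in which $\delta$ is attained, and construct the $f_j$ of Section \ref{subsec:path} from $\Om$. For small $c_1$ we have $L\le m$ and $|T|+1\le s$. Only the component of $r$ is relevant.

Let $X\sim\mathcal{N}(\bm{0},\tilde{\Om}^{-1})$ with $\tilde{\Om}\in\mathcal{V}$. Obtain $\tilde X$ from $X$ by adding independent centered Gaussian noise, with standard deviation $h_1$ on $T_0$ and $h$ on $T\setminus T_0$. The expectation of a product of windows is the density of the corresponding coordinates of $\tilde X$ at the centers of the windows. We denote these densities by $\mathsf{p}$. Constants $C_R$ depend on $(d,K,\kappa,R)$, but not on $\ell$.

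\begin{lemma}\label{local}
There is $\rho\in(0,1)$, depending only on $(d,K)$, such that the $(i,j)$ entry of $\tilde{\Om}^{-1}$, and of the precision matrix of any subvector of $\tilde X$, is at most $2K\rho^{|\lay{i}-\lay{j}|}$ in absolute value. Consider the conditional density $\mathsf{p}$ of a subset of layer $a$ of $T$ given a subset of the earlier layers of $T$, at a point with coordinates in $[-R,R]$. Then:
\begin{itemize}
\item[(i)] $|\log\mathsf{p}|\le C_R$.
\item[(ii)] Deleting the conditioning variables in layers up to $b<a$ changes $\log\mathsf{p}$ by at most $C_R\rho^{a-b}$.
\item[(iii)] Replacing $\tilde{\Om}$ by $\Om$, removing the noise, and moving the coordinates in $T_0$ by at most $h$ changes $\log\mathsf{p}$ by at most $C_R(h+\delta_0)$.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
We use the conjugation argument of \citet{combes}. Let $D=\mathrm{diag}(\rho^{\pm\lay{j}})$. Layers of adjacent vertices differ by at most one, so $\|D\tilde{\Om}D^{-1}-\tilde{\Om}\|\le dK(1/\rho-1)$ in operator norm. For $\rho$ close to one this gives $\|D\tilde{\Om}^{-1}D^{-1}-\tilde{\Om}^{-1}\|\le1/(2K)$. The same bound holds for the covariance matrix $V$ of any subvector of $\tilde X$. The eigenvalues of $V$ lie in $[1/K,K+1]$, so $H=V^{-1}$ satisfies $\|DHD^{-1}\|\le2K$. This proves the decay of the entries.

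Let $B$ be the subset of layer $a$, let $G$ be the conditioning set, and let $H$ be the precision matrix on $B\cup G$. The conditional law has precision $H_{BB}$ and mean $-H_{BB}^{-1}H_{BG}x_G$. The layers of $T$ have bounded size, so this mean is $O(R)$, which gives (i).

Let $F$ be the set deleted in (ii). Deletion replaces $H$ by the Schur complement $H-H_{\cdot F}H_{FF}^{-1}H_{F\cdot}$. The decay gives
\[
\|H_{BF}\|\le C\rho^{a-b},\quad\|H_{BF}x_F\|_2\le CR\rho^{a-b},\quad\|H_{F,G\setminus F}x_{G\setminus F}\|_2\le CR.
\]
Thus the conditional precision and mean change by $O(R\rho^{a-b})$, which gives (ii). For (iii), the resolvent identity conjugated by $D$ shows that $H_{ij}$ changes by at most $C(h^2+\delta_0)\rho^{|\lay{i}-\lay{j}|}$.
\end{proof}

\subsection{Transmission along the path}

For $G\subset T_0$, $x\in[-R,R]^G$ and $e\in[-e_0,e_0]^{T\setminus T_0}$, consider
\[
\E\Big[\prod_{j\in G}\phi_{h_1}(X_j-x_j)\prod_{j\in T\setminus T_0}\{f_j(X_j)+e_j\}\Big].
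\]
We call this quantity $S^-(G,x,e)$ when $e_{v_L}$ is set to zero, and $S^+(G,x,e)$ when $f_{v_L}$ is replaced by $\psi_{h,R}$. We call it $S^{\mathrm{abs}}(G,x)$ when all $e_j=e_0$ and the coefficients of the windows in each $f_j$ are replaced by their absolute values.

\begin{lemma}\label{chain}
For every $N\ge1$ there are $R$, $\ell$ and $\eta\in(0,1/100]$ such that the following holds for all sufficiently small $h,\delta_0,e_0$, all $h_1\le h$ and all $k\geq1$. There is $\Lambda\in[C^{-k},C^k]$, the same for all $\tilde{\Om}\in\mathcal{V}$, such that
\[
S^{\mathrm{abs}}(G,x)\le C\Lambda,\qquad|S^+(G,x,e)|\le C\eta^{Nk}\Lambda.
\]
Moreover, $S^-(T_0,x,e)\ge c\eta^k\Lambda$ whenever $x_{v_1}=R$ and $|x_j|\le h$ for $j\ne v_1$. All constants depend only on $(d,K,\kappa,N)$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
The proof is a one-dimensional polymer expansion in the sense of \citet{gruber}.

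\emph{Step 1: block kernels.} Expand each $f_j+e_j$ into its windows and the constant $e_j$. Call $j$ \emph{missing} if the constant is chosen. A path vertex is \emph{on} if its center is $\pm R$, and a switch is \emph{off} if its center is $0$. Give each $v_a$, $a\ge2$, a sign $\sigma_a$. If $v_a$ is on, this is the sign of its center. Otherwise, split the term into two equal halves, one for each sign. Put $\sigma_1=1$ and $\tau_a=\sigma_{a-1}\sigma_a$.

Let $u_q$ record the missing vertices of $T_q$, the state of its switch, and the $\tau_a$ with $v_a\in T_q$. Call $u_q$ \emph{clean} if no vertex is missing. Put $u_0=(G,x)$, and call it clean if it satisfies the conditions in the last claim of the lemma.

Let $\mathcal{K}_q$ be the product of the coefficients chosen in $T_q$ and the conditional density of the chosen centers in $T_q$ given those in the earlier blocks, divided by a constant $\lambda_q$ specified below. For $S^-$, we distribute the factor $\sigma_L=\prod_a\tau_a$ among the blocks. Then
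\[
S^\pm=\mathsf{p}(x)\Big(\prod_{q=1}^k\lambda_q\Big)Z_k,\qquad Z_b=\sum_{u_1,\dots,u_b}\prod_{q=1}^b\mathcal{K}_q.
\]
For $1\le j\le q$, define $\mathcal{K}_q^{(j)}$ by conditioning only on blocks $q-j,\dots,q-1$, so that $\mathcal{K}_q^{(q)}=\mathcal{K}_q$. Centered Gaussian densities are invariant under a global change of sign. Hence $\mathcal{K}_q^{(j)}$ is a function of $u_{q-j},\dots,u_q$ only.

\emph{Step 2: the ideal kernel.} Suppose that $\tilde{\Om}=\Om$, there is no noise, all blocks are clean, and $x$ vanishes off $v_1$. Only path vertices then have nonzero centers. Let $q\geq1$, let $B=T_0\cup\dots\cup T_q$ have last path vertex $v_b$, and let $O$ be its complement. The precision matrix of $X_B$ is $\Om_{BB}-\Om_{BO}\Om_{OO}^{-1}\Om_{OB}$.

The vertices $v_2,\dots,v_{b-1}$ have no neighbor in $O$. The only neighbor of $v_1$ in $O$ is $r$, which is isolated in $O$. On the path, the second term therefore affects only the diagonal entries at $v_1$ and $v_b$, whose centers have fixed absolute value. A shortest path has no chords. So the density is a constant times the product of $e^{J_a\tau_a}$ over path edges with both ends on, and of $e^{-\omega_{vv}R^2/2}$ over switches $v$ that are on.

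Put $\mu_a(\tau)=e^{J_a\tau}/(2\cosh J_a)$, and let $v_{a^*}$ be the switch of block $q$. By the definition of $c_q$, we can choose $\lambda_q$ so that in this situation the kernel for $S^+$ equals
\[
I_q(u_q)=\begin{cases}\prod_a\mu_a(\tau_a)&\text{if the switch is on},\\[2pt]
-\frac14\prod_{a\ne a^*,a^*+1}\mu_a(\tau_a)&\text{if it is off}.\end{cases}
\]
Here $a$ runs over the layers of $T_q$. For $S^-$ we multiply $I_q$ by $\prod_a\tau_a$. We set $I_q=0$ when $u_q$ is not clean. Then $\sum|I_q|=2$, and
\begin{equation}\label{ideal}
\sum I_q=0\ \text{ for }S^+,\qquad \sum I_q=\prod_a\tanh J_a\ge\theta_0:=\tanh(\kappa R^2)^\ell\ \text{ for }S^-.
\end{equation}
Lemma \ref{local}(i) bounds $\lambda_q$ above and below by positive constants depending on $R$ and $\ell$.

\emph{Step 3: perturbation.} For $h,\delta_0,e_0$ small in terms of $R$ and $\ell$, we claim that
\begin{align}
&\sum_{u_q\text{ not clean}}|\mathcal{K}_q^{(j)}|\le\rho^\ell,\qquad\sum_{u_q}|\mathcal{K}_q^{(j)}|\le C_R,\label{k1}\\
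&\sum_{u_q}|\mathcal{K}_q^{(1)}-I_q|\le C_R\rho^\ell\quad\text{if }u_{q-1}\text{ is clean},\label{k2}\\
&|\mathcal{K}_q^{(j)}-\mathcal{K}_q^{(j-1)}|\le C_R\rho^{(j-1)\ell}|\mathcal{K}_q^{(j)}|\quad\text{for }j\ge2.\label{k3}
\end{align}
To see this, factor the density of a block into conditional densities of layers. The first bound in \eqref{k1} follows from Lemma \ref{local}(i), since each term contains some $e_j$. The errors in Lemma \ref{local}(ii) form a geometric series over the layers of a block, which gives \eqref{k3}. For the same reason, replacing any past by an ideal one changes the log-density by at most $C_R$. Extending a clean $u_{q-1}$ to an ideal past, for $q\geq2$, changes it by at most $C_R\rho^\ell$. Finally, passing to the situation of Step 2 changes it by at most $C_R\ell(h+\delta_0)\le\rho^\ell$, by Lemma \ref{local}(iii). This proves the remaining bounds.

Let $g(u)=1$ for clean $u$ and $g(u)=\rho^{-\ell/2}$ otherwise. For a kernel $E$ on block $q$, put
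\[
\|E\|=\sup_{u_0,\dots,u_{q-1}}\sum_{u_q}|E|\,g(u_q)/g(u_{q-1}).
\]
Write $\mathcal{K}_q=\sum_{j=0}^qE_{q,j}$, where $E_{q,0}=I_q$, $E_{q,1}=\mathcal{K}_q^{(1)}-I_q$ and $E_{q,j}=\mathcal{K}_q^{(j)}-\mathcal{K}_q^{(j-1)}$ for $j\ge2$. Then \eqref{k1}--\eqref{k3} give $\|E_{q,j}\|\le C_R\rho^{j\ell/2}$. For $j=1$, use \eqref{k2} if $u_{q-1}$ is clean, and the factor $1/g(u_{q-1})$ if it is not.

\emph{Step 4: summation.} Expand $Z_b$ over the choices $(j_q)$. Merging the intervals $[q-j_q,q]$ that share a point partitions $\{0,\dots,b\}$ into intervals, which we call clusters. The sum over the $u_q$ factorizes over the clusters.

A cluster that does not contain $0$ starts with a factor $I_q$, which is supported on clean states. Summing from its last block backwards therefore bounds its contribution by $\prod\|E_{q,j_q}\|$. The cluster containing $0$ has the extra factor $g(u_0)$. In a cluster of $i\ge2$ blocks we have $\sum j_q\ge i-1$. Apart from $g(u_0)$, its total weight over all choices is thus at most
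\[
\rho^{(i-1)\ell/4}\Big(\sum_{j\ge0}C_R\rho^{j\ell/4}\Big)^i\le\eta_0^i,\qquad\eta_0:=C_*\rho^{\ell/8}.
\]
Here $C_*\geq50$ does not depend on $\ell$, and we take it larger than the constant in \eqref{k1}.

For $S^+$, single blocks other than $0$ have weight zero by \eqref{ideal}. There are $2^k$ partitions, so $|Z_k|\le g(u_0)(2\eta_0)^k$ if $\eta_0\le1$. For $S^-$ with clean $u_0$, separating the last cluster gives, as long as the earlier values are positive,
\[
Z_b\ge\theta_0Z_{b-1}-\sum_{i=2}^{b+1}\eta_0^iZ_{b-i},\qquad Z_0=Z_{-1}=1.
\]
If $\eta_0\le\theta_0/4$, induction yields $Z_b\ge(\theta_0/2)Z_{b-1}>0$.

Put $\Lambda=C_*^k\prod_q\lambda_q$ and $\eta=\theta_0/(2C_*)$. The bound on $S^{\mathrm{abs}}$ follows from \eqref{k1}. Choose $R$ with $\tanh(\kappa R^2)^N>\rho^{1/8}$. Then, for large $\ell$, we have $\eta_0\le\theta_0/4$ and $2\eta_0\le\eta^N$. Since $c\le\mathsf{p}(x)\le C$, the other two bounds follow.
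\end{proof}

\subsection{Proof of Proposition \ref{key}}

Put $\gamma=\kappa^2/K^3$, and apply Lemma \ref{chain} with $N=(3d+6)(1+K/\gamma)$. We fix a small $h$, and then take $\delta_0$ as small as needed below. Set $h_1=\eta^{3k}$, and define $t_0>0$ by
\[
e^{-\gamma t_0^2/2}=\eta^{(3d+6)k}.
\]
Thus $t_0^2$ is a constant multiple of $k$. We let $t$ range over $[t_0,t_0+C_2]$ for a large constant $C_2$, and put $\Gamma=\Lambda e^{-t_0^2/(2\omega_{rr})}$. Throughout, $k\ge k_0$ is large.

Each $f_j$ is a mixture of indicators of intervals whose total absolute weight is at most $F_j$. We can take $F_r=Ck^2$, $F_j=1/h_1$ on $T_0$, and $F_j=F$, a constant, elsewhere. In particular $|f_j|\le F_j$. Write $F_U=\prod_{j\in U}F_j$. With primes denoting the second model, we have
\begin{equation}\label{noise}
|\Phi(t)-\Phi'(t)|\le C^k\xi.
\end{equation}
Summing over the set $U\subset T\cup\{r\}$ of contaminated cells gives $\Phi=\chi\sum_U\zeta_UN_U(\Om)$, where
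\[
\chi=\prod_{j\in T\cup\{r\}}(1-\eps_j),\quad\zeta_U=\E\prod_{j\in U}\frac{\eps_jf_j(Z_j)}{1-\eps_j},\quad N_U(\tilde{\Om})=\E\prod_{j\in(T\cup\{r\})\setminus U}f_j(X_j).
\]
Fix a constant $\eps_1\in(0,1)$ with $(1+\eps_1F/e_0)^{3d\ell}\le2$. Take $\eps_0$ so small that $\chi\ge2^{-k}$ and $|\zeta_U|\le(2\eps)^{|U|}F_U\le\eps_1^{|U|}F_U$.

\emph{Step 1: the main term.} Let $\tilde\beta_j=-\tilde\omega_{rj}/\tilde\omega_{rr}$ for $j\in T_0$. Let $x$ range over the two or four vectors of centers of $(f_j)_{j\in T_0}$. If $U$ avoids $\{r,v_L\}\cup T_0$, let $M_U(\tilde{\Om})$ be the average over $x$ of
\begin{equation}\label{main}
e^{-t^2/(2\tilde\omega_{rr})+\ii t\tilde\beta^\top x}\ \E\Big[\prod_{j\in T_0}\phi_{h_1}(X_j-x_j)\prod_{j\in T\setminus(T_0\cup U)}f_j(X_j)\Big].
\end{equation}
Otherwise let $M_U=0$. We claim that, for all $\tilde{\Om}\in\mathcal{V}$,
\begin{equation}\label{err}
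\sum_U\eps_1^{|U|}F_U|N_U-M_U|\le a_k:=Ck^22^k\eta^{6k}\Gamma.
\end{equation}

Suppose that $r\in U$. If $v_L\notin U$, the integrand of $N_U$ is odd, and $N_U=0$. If $v_L\in U$, then $N_U$ is an average of coefficients of $\prod_{j\in U'}e_j$ in the multi-affine polynomials $S^+(T_0\setminus U,x,\cdot)$, where $U'=U\setminus(T_0\cup\{r\})$. Averaging over $e_j=\pm e_0$ bounds these coefficients by $Ce_0^{-|U'|}\eta^{Nk}\Lambda$. These terms contribute at most $Ck^2h_1^{-d}2^k\eta^{Nk}\Lambda$. This is at most of order $a_k$, by the choice of $N$ and $1/\omega_{rr}\le K$.

Suppose that $r\notin U$. Removing the truncation in $f_r$ costs at most $C^ke^{-k^2/(2K)}$ in total, which is negligible. Expand the other factors into windows. Each density $\mathsf{p}$ is then multiplied by $e^{\ii t\mu-t^2v/2}$, where $\mu$ and $v$ are the conditional mean and variance of $X_r$ given that $\tilde X_{T\setminus U}$ equals the centers. For small $\delta_0$ we have $e^{-t^2/(2\tilde\omega_{rr})}\le2^k\Gamma/\Lambda$.

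If $U$ contains some $j\in T_0$, then
\[
v\ge(\tilde\omega_{rr}-\tilde\omega_{rj}^2/\tilde\omega_{jj})^{-1}\ge1/\tilde\omega_{rr}+\gamma.
\]
By the bound on $S^{\mathrm{abs}}$, these terms contribute at most $Ch_1^{-d}e^{-\gamma t_0^2/2}2^k\Gamma=C2^k\eta^{6k}\Gamma$.

If $U$ avoids $T_0$, we use that $X_r-\tilde\beta^\top X_{T_0}\sim\mathcal{N}(0,1/\tilde\omega_{rr})$ is independent of $(X_T,\tilde X_T)$. The noise $\tilde X_{T_0}-X_{T_0}$ has conditional covariance at most $h_1^2\mathbf{I}$. Its conditional mean is $h_1^2$ times the $T_0$ part of the product of the precision matrix and the vector of centers, which is $O(h_1^2)$ by Lemma \ref{local}. Hence
\[
e^{\ii t\mu-t^2v/2}=e^{-t^2/(2\tilde\omega_{rr})}\{e^{\ii t\tilde\beta^\top x}+O(kh_1^2)\}.
\]
The remainders contribute at most $Ck2^k\eta^{6k}\Gamma$, and the leading part is \eqref{main}. When $v_L\in U$, the expectation in \eqref{main} is a coefficient of $S^+$ and is bounded as before. This proves \eqref{err}.

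\emph{Step 2: comparison of the two models.} We may assume $\delta>0$. For complex $|w|<2\delta_0$, put $\Om_w=\Om+w(\Om'-\Om)/\delta$ and
\[
\mathcal{H}(w)=\chi'\sum_U\zeta'_U(N_U-M_U)(\Om_w).
\]
The Gaussian densities involved have dimension at most $Ck$, and their precision matrices move by $O(\delta_0)$ in operator norm. Their moduli therefore integrate to at most $C^k$. So $\mathcal{H}$ is analytic and bounded by $C^k$. On the real diameter it is bounded by $a_k$, and $a_k\ge C^{-k}$. The two-constants theorem on each half-disc gives $|\mathcal{H}(w)|\le a_ke^{Ck|\mathrm{Im}\,w|}$ for $|w|\le3\delta_0/2$. Cauchy's estimate on discs of radius $\delta_0/(2k)$ then gives $|\mathcal{H}(\delta)-\mathcal{H}(0)|\le Cka_k\delta$.

Define
\[
\Delta=\delta+\sup\frac{|\chi\zeta_U-\chi'\zeta'_U|}{\eps_1^{|U|}F_U}\le3,
\]
where the supremum is over $U$, $t$ and the choice of the marked neighbor. By \eqref{noise}, \eqref{err} and the bound on $\mathcal{H}$, the main terms $\chi\sum\zeta_UM_U(\Om)$ and $\chi'\sum\zeta'_UM_U(\Om')$ differ by at most $C^k\xi+Cka_k\Delta$.

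The sum over $U$ of $\zeta_U$ times the expectation in \eqref{main} equals $\E\,S^-(T_0,x,e(Z))$, where $e_j(Z)=\eps_jf_j(Z_j)/(1-\eps_j)\in[-e_0,e_0]$. This is odd in $x$. The lower bound of Lemma \ref{chain} holds for every value of $Z$, so there is no cancellation when we average over $Q$. The first main term is therefore
\[
\ii\Lambda e^{-t^2/(2\omega_{rr})}\sum_{x:\,x_{v_1}=R}W_x\sin(t\beta^\top x),\qquad c(\eta/2)^k\le W_x\le C,
\]
where $W_x$ does not depend on $t$. The second has the same form. With $\lambda=(1/\omega'_{rr}-1/\omega_{rr})/2$ and $t^2-t_0^2\le C\sqrt k$, we obtain
\begin{equation}\label{prony}
\Big|\sum_xW_x\sin(t\beta^\top x)-e^{-\lambda t^2}\sum_xW'_x\sin(t\beta'^\top x)\Big|\le\nu:=C^k\xi+\eta^{5k}\Delta.
\end{equation}

\emph{Step 3: recovery of the row.} First mark no neighbor. Each sum in \eqref{prony} has one term, with amplitudes $W,W'$ and frequencies $b=R\beta_{v_1}$, $b'=R\beta'_{v_1}$. These frequencies lie in $[c,C]$, and $|b/b'-1|\le1/2$. Evaluating at two consecutive zeros of $\sin(b't)$ gives $|\sin(\pi b/b')|\le2\nu/W$. Hence $|b-b'|\le C\nu/W$.

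At three consecutive extrema of $\sin(b't)$ we then have $|1-(W'/W)e^{-\lambda t^2}|\le Ck\nu/W$. If the right-hand side is at most $1/2$, the second difference of the logarithms gives $|\lambda|\le Ck\nu/W$. Otherwise this bound is trivial. Thus
\[
|\omega_{rr}-\omega'_{rr}|+|\beta_{v_1}-\beta'_{v_1}|\le Ck(2/\eta)^k\nu.
\]

Next mark a neighbor $l$. Since $|e^{-\lambda t^2}-1|\le Ck2^k|\lambda|$ for small $\delta_0$, we may delete $e^{-\lambda t^2}$ from \eqref{prony} if we replace $\nu$ by $Ck^2(4/\eta)^k\nu$. The first sum has the four frequencies $\pm R\beta_{v_1}\pm h\beta_l$. They are separated by a constant, because $|\beta_l|\ge\kappa/K$ and $h$ is small. The primed frequencies lie within $C\delta_0$ of them.

As in Prony's method, the operator $G(t)\mapsto G(t+t_1)-e^{\ii yt_1}G(t)$ removes the frequency $y$. Take a constant $t_1>0$ with $|y|t_1\le1$ for all eight frequencies, and remove the seven other than $y_*=R\beta_{v_1}+h\beta_l$. The remaining term has its amplitude multiplied by $\prod_y|e^{\ii y_*t_1}-e^{\ii yt_1}|\ge c|y_*-y_*'|$. Hence $|y_*-y_*'|\le Ck^28^k\eta^{-2k}\nu$, and the same bound holds for $|\beta_l-\beta_l'|$.

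Since $\omega_{rj}=-\omega_{rr}\beta_j$ and $\delta$ is attained in row $r$, we conclude that $\delta\le\eta^{-3k}\nu$. Therefore
\begin{equation}\label{final}
\delta\le M^k\xi+e^{-k}\Delta,
\end{equation}
which proves \eqref{key1}.

\emph{Step 4: equal rates.} Suppose that $\bm{\eps}=\bm{\eps}'$, so that $\chi=\chi'$. For arrays indexed by subsets, define the commutative product
\begin{equation}\label{star}
(\mathsf{a}\star\mathsf{b})_S=\sum_{U\subset S}\mathsf{a}_U\mathsf{b}_{S\setminus U}.
\end{equation}
Let $g_j=f_j/F_j$. For $S\subset T\cup\{r\}$, put
\[
\mathsf{X}_S=\E\prod_{j\in S}g_j(X_j),\quad\mathsf{Y}_S=\E\prod_{j\in S}\frac{g_j(Y_j)}{1-\eps_j},\quad\mathsf{Z}_S=\zeta_S/F_S
\]
under the first model, and define the primed arrays under the second. Then $\mathsf{Y}=\mathsf{X}\star\mathsf{Z}$ and $\mathsf{Y}'=\mathsf{X}'\star\mathsf{Z}'$, so
\begin{equation}\label{diff}
\mathsf{Z}-\mathsf{Z}'=\mathsf{X}^{-1}\star\{\mathsf{Y}-\mathsf{Y}'+(\mathsf{X}'-\mathsf{X})\star\mathsf{Z}'\}.
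\end{equation}
We have $|\mathsf{Y}_S-\mathsf{Y}'_S|\le2^{|S|}\xi$, and Pinsker's inequality gives $|\mathsf{X}_S-\mathsf{X}'_S|\le C\delta\sqrt{|S|}$.

To bound $\mathsf{X}^{-1}$, we use the forest formula of \citet{brydges} and \citet{abdesselam} in the following form. Let $W$ be a centered Gaussian vector with covariance $(V_{ij})$, and let $G_j$ be smooth functions with bounded derivatives of all orders. Then the joint cumulant of $(G_j(W_j))_{j\in S}$ equals
\[
\sum_{\mathcal{T}}\prod_{ij\in\mathcal{T}}V_{ij}\int\prod_{j\in S}G_j^{(\deg_{\mathcal{T}}j)}(w_j)\,\mu_{\mathcal{T}}(dw),
\]
where $\mathcal{T}$ runs over the trees with vertex set $S$ and each $\mu_{\mathcal{T}}$ is a probability measure.

Write $X$ as the sum of $W\sim\mathcal{N}(\bm{0},\Si-\mathbf{I}/K)$ and an independent $\mathcal{N}(\bm{0},\mathbf{I}/K)$ vector. Integrating out the latter replaces $g_j$ by a smooth $G_j$ with $|G_j^{(i)}|\le K^{i/2}\sqrt{i!}$. The moment $\mathsf{X}_S$ is the sum over partitions of $S$ of products of cumulants, and $(\mathsf{X}^{-1})_S$ is the same sum with all cumulants negated. By Lemma \ref{local},
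\[
|(\mathsf{X}^{-1})_S|\le\sum_{\text{forests on }S}\ \prod_{\text{edges }ij}2K^2\rho^{|\lay{i}-\lay{j}|}\prod_{j\in S}\sqrt{(\deg j)!}.
\]
The layers have bounded size. For a vertex $j$ of degree $b$, the sum of $|\lay{i}-\lay{j}|$ over its neighbors is thus at least $cb^2-Cb$, and so $\sqrt{b!}\prod_i\rho^{|\lay{i}-\lay{j}|/4}\le C^b$. A forest is specified by giving each vertex at most one parent. Hence
\[
|(\mathsf{X}^{-1})_S|\le\prod_{j\in S}\Big(1+\sum_{i\in S}C\rho^{|\lay{i}-\lay{j}|/2}\Big)\le C^{|S|}.
\]

Now \eqref{diff} gives $|\mathsf{Z}_U-\mathsf{Z}'_U|\le C^{|U|}(\delta+\xi)$. We also have $|\mathsf{Z}_U-\mathsf{Z}'_U|\le2(2\eps)^{|U|}$. Take the geometric mean with weights $1-\theta$ and $\theta$. Since $(2\eps)^\theta\le2e^{-C_1}$, a large $C_1$ yields
\[
|\mathsf{Z}_U-\mathsf{Z}'_U|\le2\eps_1^{|U|}(\delta+\xi)^{1-\theta}.
\]
Therefore $\Delta\le3(\delta+\xi)^{1-\theta}$, and \eqref{final} gives \eqref{key2}. \qed

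\subsection{Proof of Proposition \ref{lower}}

All constants in this proof are absolute. Let $X$ be the Gaussian Markov chain with unit variances and all consecutive correlations equal to $\kappa$. Let $X'$ be the same chain with the first correlation changed to $\kappa+\delta$, where $0<\delta\le\kappa$. For small $\kappa_0$, both precision matrices belong to $\mathcal{G}_m$, and $\|\Om-\Om'\|_{\max}\ge\delta$.

\emph{Step 1: the ratio of the two chains.} Let $\varphi$ be the $\mathcal{N}(0,3/2)$ density. Let $\mathsf{X}_S(y_S)$ be the density of $X_S$ with respect to $\varphi^{\otimes S}$, and define $\mathsf{X}'$ likewise. We use the product \eqref{star} and the submultiplicative norm $\|\mathsf{a}\|=\sum_SA^{|S|}\sup|\mathsf{a}_S|$. Equivalently, an array is a polynomial $\sum_S\mathsf{a}_S\prod_{j\in S}w_j$ in commuting variables with $w_j^2=0$. We show that $\mathsf{G}=\mathsf{X}'\star\mathsf{X}^{-1}$ satisfies
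\begin{equation}\label{ratio}
\|\mathsf{G}-1\|\le\delta/(2\kappa),
\end{equation}
and that $\mathsf{G}_S$ integrates to zero against $\varphi$ in each of its variables.

Let $H_i$ be the orthonormal Hermite polynomials and $\bm{h}_j=(H_i(y_j))_{i\ge0}$. Let $\bm{e}=(1,0,\dots)^\top$, $\mathbf{R}=\mathrm{diag}(0,\kappa,\kappa^2,\dots)$, and
\[
b_j=\phi_1(y_j)/\varphi(y_j)=\sqrt{3/2}\,e^{-y_j^2/6},\qquad\mathbf{D}_j=b_j(\bm{h}_j\bm{h}_j^\top-\mathbf{I}).
\]
Mehler's formula gives
\[
\bar{\mathsf{X}}:=\mathsf{X}\star\prod_j(1-b_jw_j)=\bm{e}^\top(\mathbf{I}+w_1\mathbf{D}_1)(\bm{e}\bm{e}^\top+\mathbf{R})(\mathbf{I}+w_2\mathbf{D}_2)\cdots(\mathbf{I}+w_p\mathbf{D}_p)\bm{e}.
\]
We have $\bm{e}^\top\mathbf{D}_j\bm{e}=0$ and $\mathbf{R}\bm{e}=\bm{0}$. Hence the corresponding array $\bar{\mathsf{X}}_{(a)}$ for the chain on $a,\dots,p$ satisfies
\[
\bar{\mathsf{X}}_{(a)}=\bar{\mathsf{X}}_{(a+1)}+\sum_{b>a}\mathsf{V}_{ab}\star\bar{\mathsf{X}}_{(b+1)},\qquad
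\mathsf{V}_{ab}=w_aw_b\,\bm{e}^\top\mathbf{D}_a\mathbf{R}(\mathbf{I}+w_{a+1}\mathbf{D}_{a+1})\mathbf{R}\cdots\mathbf{R}\mathbf{D}_b\bm{e},
\]
with $\bar{\mathsf{X}}_{(p+1)}=1$.

Mehler's formula also gives $b_j\sum_i5^{-i}H_i(y_j)^2\le C$. Let $\mathbf{R}_*=\mathrm{diag}(0,4\kappa,(4\kappa)^2,\dots)$. For $\kappa\le1/20$ it follows that $\|\mathbf{R}_*^{1/2}\mathbf{D}_j\bm{e}\|\le C\sqrt\kappa$ and $\|\mathbf{R}_*^{1/2}\mathbf{D}_j\mathbf{R}_*^{1/2}\|\le C\kappa$, uniformly in $y_j$. Choose $c_0$ small, and then $\kappa_0$ so small that $A\ge1$. We obtain
\[
\|\mathsf{V}_{ab}\|\le(CA^2\kappa)^{b-a}\le10^{-(b-a)}.
\]
For $X'$, only the first $\mathbf{R}$ in $\mathsf{V}_{1b}$ changes, and entrywise by at most $(\delta/\kappa)\mathbf{R}_*$. Thus $\|\mathsf{V}'_{1b}-\mathsf{V}_{1b}\|\le(\delta/\kappa)10^{-(b-1)}$.

The ratios $\mathsf{r}_a=\bar{\mathsf{X}}_{(a)}\star\bar{\mathsf{X}}_{(a+1)}^{-1}$ satisfy $\mathsf{r}_a=1+\sum_{b>a}\mathsf{V}_{ab}\star(\mathsf{r}_{a+1}\star\cdots\star\mathsf{r}_b)^{-1}$. Backward induction gives $\|\mathsf{r}_a-1\|\le1/4$ and $\|\mathsf{r}_a^{-1}\|\le2$. It follows that $\|\mathsf{r}'_1-\mathsf{r}_1\|\le\delta/(4\kappa)$. Since $\mathsf{G}=\mathsf{r}'_1\star\mathsf{r}_1^{-1}$, this proves \eqref{ratio}. The coefficients of $\bar{\mathsf{X}}$ and $\bar{\mathsf{X}}'$ integrate to zero in each variable, because $X_j$ and $X'_j$ are standard normal. Products and inverses preserve this property, so $\mathsf{G}$ has it as well.

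\emph{Step 2: the outlier laws.} Fix $k\ge1$ and put $\delta=\kappa\min(1,A\eps)^k$. Let $Q'=\varphi^{\otimes p}$, and let $Q$ have density
\[
\sum_{|S|\le k}\{(1-\eps)/\eps\}^{|S|}\mathsf{G}_S
\]
with respect to $Q'$. This function integrates to one, and it is at least $1/2$ by \eqref{ratio}. Its marginal on $U$ is the same sum restricted to $S\subset U$.

Let $P=P(\Om,\bm{\eps},Q)$, $P'=P(\Om',\bm{\eps},Q')$ and $P^0=P(\Om,\bm{\eps},Q')$. Write $P^0_U$ for the marginal densities of $P^0$. In terms of densities with respect to $Q'$, summing over the contaminated set and using $\mathsf{X}'=\mathsf{G}\star\mathsf{X}$ gives
\[
P=\sum_{|S|\le k}(1-\eps)^{|S|}\mathsf{G}_SP^0_{S^c},\qquad P'=\sum_S(1-\eps)^{|S|}\mathsf{G}_SP^0_{S^c}.
\]
For $k=p$ the two laws coincide. This proves (i). It also gives the term $(A\eps)^p$ in (ii), since the supremum over fixed $(z_{ij})$ dominates the average over independent rows drawn from $Q$ or $Q'$.

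\emph{Step 3: finite samples.} Let $V$ be the random set of clean cells in $S^c$. Then $P^0_{S^c}=\E_V\mathsf{X}_V$ and $P^0\ge(1-\eps)^{|S|}\E_V\mathsf{X}_{S\cup V}$. By the Cauchy--Schwarz inequality,
\[
(1-\eps)^{|S|}\int\frac{(P^0_{S^c})^2}{P^0}\,dQ'\le\max_V\E\int\frac{\prod_{j\in S}\varphi(y_j)^2}{\mathsf{p}(y_S\mid X_V)}\,dy_S,
\]
where $\mathsf{p}$ is the conditional density of $X_S$. Its covariance has eigenvalues $1+O(\kappa)$. Its mean $\mu$ is a centered Gaussian vector whose covariance has norm $O(\kappa)$. For small $\kappa_0$, the integrand is at most $C^{|S|}\exp\{-(2/3-3/5)\|y_S\|^2+7\|\mu\|^2\}$. The right-hand side is therefore at most $C_3^{2|S|}$ for some $C_3\ge1$.

Decrease $\kappa_0$ so that $A\ge e^2C_3$, and suppose that $A\eps<1$. Since $P\ge P^0/2$, the triangle inequality and \eqref{ratio} give
\[
\Big\{\int\frac{(P'-P)^2}{P}\,dQ'\Big\}^{1/2}\le\sqrt2\sum_{|S|>k}C_3^{|S|}\sup|\mathsf{G}_S|\le\frac\delta\kappa\Big(\frac{C_3}A\Big)^k=(C_3\eps)^k.
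\]
Take $k=\lceil\log n/\{2\log(1/(C_3\eps))\}\rceil$. The Kullback--Leibler divergence between the two samples is then at most one. Le Cam's two-point bound gives $\mathcal{R}_n\ge c\delta\ge c\kappa A\eps\,n^{-a}$, where
\[
a=\frac{\log(1/(A\eps))}{2\log(1/(C_3\eps))}=\frac12-\frac{\log(A/C_3)}{2\log(1/(C_3\eps))}\le\frac12-\frac1{\log(1/\eps)}.
\]
This proves (ii). \qed

\end{document}
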